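\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\P{\mathbb P}\def\E{\mathbb E}\def\G{\mathbb G}
\def\FF{\mathcal F}\def\ZZ{\mathcal Z}\def\cA{\mathcal A}
\def\DD{\mathcal D}\def\II{\mathcal I}\def\LL{\mathcal L}\def\EE{\mathcal E}
\def\vep{\varepsilon}\def\ii{\mathrm i}
\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Sharp deviations and genealogical bottlenecks]
{Sharp deviation estimates and genealogical bottlenecks for bifurcating Markov chains on Galton--Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
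We study deviations of the average of a bounded function over the $n$-th generation of a branching Markov chain on a supercritical Galton--Watson tree. The offspring law has all exponential moments and charges $\{0,1\}$, which covers every binary tree with mean $1<m<2$. The chain satisfies a Harnack condition, stronger than uniform ergodicity. For conditionally independent sisters with a common kernel and a population of typical size, we determine the deviation probability up to a multiplicative constant, and we locate the most recent common ancestor of the deviating generation up to a tight error. For small fixed deviations a phase transition occurs at $m\alpha=1$, where $\alpha$ is the ergodicity rate. If $m\alpha<1$, the ancestor stays near the root. If $m\alpha>1$ and the chain is reversible, then for all functions outside a proper subspace it lives at a depth of order $n$, and the polynomial prefactor changes. For dependent sisters the two-sided estimates hold up to a certain population size; beyond it, for bounded offspring, we find the order of a further correction.
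\end{abstract}

\maketitle

\noindent\textit{Key words: Bifurcating Markov chains, Galton--Watson processes, sharp large deviations, most recent common ancestor, phase transition.}

\section{Introduction}

Bifurcating Markov chains (BMC) describe a trait, such as a growth rate, which a dividing cell passes on to its daughters. Guyon \cite{Guyon} used them to detect aging in \emph{E.~coli}. Delmas and Marsalle \cite{DM} allowed cells to die, so that the living cells form a Galton--Watson (GW) tree of mean $m$. They proved that, on survival, the average $\overline M_n(f)$ of a function of the trait over generation $n$ converges to a constant $\<\mu,f\>$.

Bitseki Penda \cite{BP} asked how unlikely it is that a colony of normal size misses this constant. If $W$ is the limit of the normalized generation sizes, the quantity of interest is
\begin{equation}\label{target}
\P\big(\overline M_n(f)>\delta\,\big|\,W\ge a\big),\qquad \delta>\<\mu,f\>,\quad a>0.
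\end{equation}
That paper bounds \eqref{target} from above for uniformly ergodic chains, when $m>\sqrt2$ and there is no extinction. The exponents in these bounds grow at most like $\min\{(m^2/2)^n,m^{n/3}\}$. They point to a competition between $m$ and the ergodicity rate $\alpha$, with a threshold at $m\alpha=\sqrt2$. The case $m\le\sqrt2$ is posed there as an open problem.

Under a stronger mixing assumption, we find the order of magnitude of \eqref{target} itself, and not only of its logarithm. We also describe the genealogy of a colony which realizes the deviation. For conditionally independent sisters, under hypotheses (H1)--(H3) below, and for almost every attainable $\delta$,
\begin{equation}\label{headline}
\P\big(\overline M_n(f)>\delta\,\big|\,W\ge a\big)\asymp \gamma^{\,b_n}\,m^{-3n/2}\exp\big(-aI(\delta)m^n\big).
\end{equation}
Here $\gamma\in(0,1)$ depends only on the offspring law. The integer $b_n$ is, up to a tight error, the generation of the last common ancestor of \emph{all} the cells of generation $n$.

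For $\delta$ close to $\<\mu,f\>$, the sequence $b_n$ is bounded if $m\alpha<1$. It grows linearly if $m\alpha>1$, the chain is reversible and $f$ is generic. In this second case the colony survives through a single line of descent for a positive fraction of its history. It then grows at an exponential rate larger than $m$ and ends with a normal size.

\subsection{The model}

Let $S$ be a measurable space and $\psi(s)=\sum_j\pi_js^j$ a probability generating function. An individual in state $x\in S$ has $j$ living daughters with probability $\pi_j$. Given $j$, their states have law $P_j(x,\cdot)$ on $S^j$. Distinct individuals reproduce independently given their states. The spatially homogeneous BMC on a GW tree of \cite{DM,BP} is the case where $\psi$ has degree two, with $\pi_2=p_{1,0}$ and $\pi_1=p_0+p_1$ in their notation.

\subsection{Definitions}

We write $\P_x$ for the law of the process issued from one individual in state $x$. Let $\G_n^*$ be generation $n$, $X_i$ the state of individual $i$, and $\FF_n$ the history up to generation $n$. For $f$ in the space $\mathcal B_b(S)$ of bounded measurable functions, set
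\[
\ZZ_n=\sum_{i\in\G_n^*}\delta_{X_i},\qquad Z_n=|\G_n^*|,\qquad M_n(f)=\sum_{i\in\G_n^*}f(X_i),\qquad \overline M_n(f)=\frac{M_n(f)}{Z_n}.
\]
Events involving $\overline M_n(f)$ are understood to be contained in $\{Z_n>0\}$. On this event, $\tau_n$ is the generation of the most recent common ancestor of $\G_n^*$. We call $f$ \emph{degenerate} if there are $n$ and $\delta$ such that $M_n(f)=\delta Z_n$, $\P_x$-a.s., for all $x$.

Let $m=\psi'(1)$ and $W=\lim m^{-n}Z_n$. Let $\psi_n$ be the $n$-th iterate of $\psi$, and put $q_n=\psi_n(0)$, $q=\lim q_n$ and $\gamma=\psi'(q)$. The embedded Markov kernel $Q$ and its ergodicity rate are
\[
Qg(x)=\frac1m\E_xM_1(g),\qquad \alpha=\lim_{k\to\infty}\Big(\sup_{\osc g\le1}\osc Q^kg\Big)^{1/k},
\]
where $\osc g=\sup g-\inf g$. The supremum norm is denoted by $\|\cdot\|$.

Let us situate our results. On the full binary tree, deviation and concentration inequalities are given in \cite{BDG,BEG}. Supergeometric upper bounds for multitype GW processes go back to \cite{AV}. Large deviation principles on the logarithmic scale are known for finite chains on critical trees conditioned by their size \cite{DMS} and on regular trees \cite{BLW}. When the $X_i$ are i.i.d., the problem separates into the Bahadur--Rao theorem \cite{BR} and the local theory of $Z_n$; see \cite{NV,FW1,FW2}. Our Fourier estimates extend ideas of that local theory \cite{DS,FW1}.

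A delayed first branching is known to occur when a GW tree is conditioned on $W$ being small \cite[Proposition~1]{BGMS}. In our setting it is produced by a condition on the traits, although $W\ge a$. The value $m\alpha=1$ is familiar as the critical point of the Ising model on a tree \cite{Lyons}.

Section~\ref{main} contains the statements. Section~\ref{appli} treats a two-state model, in which $b_n$ can be computed for every $\delta$. The proofs are in Section~\ref{proofs}.

\section{Main results}\label{main}

We work with the following hypotheses. The third is assumed only where stated.
\begin{enumerate}
\item[\textbf{(H1)}] $m>1$, $\pi_0+\pi_1>0$, and $\psi(s)<\infty$ for all $s>0$.
\item[\textbf{(H2)}] There are an integer $\ell\ge1$ and $L<\infty$ such that $\P_y(\ZZ_\ell\in\cdot)\le L\,\P_x(\ZZ_{2\ell}\in\cdot)$ for all $x,y\in S$.
\item[\textbf{(H3)}] $P_j(x,\cdot)=Q(x,\cdot)^{\otimes j}$ for all $j$ and $x$.
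\end{enumerate}

\begin{remark}\label{rem:hyp}
Under (H1) we have $0<\gamma<1$. For a binary tree, (H1) means $1<m<2$, and then $\gamma=2-m$. Extinction is allowed. Given (H1), the Harnack condition (H2) holds in each of the following cases:
\begin{itemize}
\item $P_j(y,\cdot)\le L_0P_j(x,\cdot)$ for some $L_0$ and all $j,x,y$;
\item $S$ is finite, (H3) holds, and $Q$ is irreducible and aperiodic;
\item $S$ is finite, $\pi_1>0$, and $P_1$ is irreducible and aperiodic.
\end{itemize}
Indeed, choose $j\ge1$ with $\pi_j\pi_0^{j-1}>0$. Follow for $\ell$ generations a line in which each mother has $j$ daughters, all childless except the first. In the first case take $\ell=1$. In the other two, take $\ell$ so large that this line can end in any state.

Hypothesis (H2) is stronger than the ergodicity assumed in \cite{BP}. We make no claim about linear autoregressive models, which need not satisfy it, or about averages over the whole tree.
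\end{remark}

Fix $f\in\mathcal B_b(S)$. For $\lambda\in\R$ define
\begin{equation}\label{Lambda}
\Lambda(\lambda)=\inf\Big\{\theta\in\R:\ \sup_{k\ge0}\sup_{x\in S}\E_x\,e^{\lambda M_k(f)-\theta Z_k}<\infty\Big\}.
\end{equation}

\begin{prop}\label{prop:rate}
Assume \textup{(H1)} and \textup{(H2)}. Then $Q$ has a unique invariant probability $\mu$, and $\alpha<1$. The function $\Lambda$ is finite, convex and $C^1$, with $\Lambda(0)=0$ and $\Lambda'(0)=\<\mu,f\>$. It is strictly convex if $f$ is nondegenerate. Under \textup{(H3)}, every $f$ which is not $\mu$-a.s.\ constant is nondegenerate. Finally, if $\delta>\delta_{\max}:=\sup\Lambda'$, then $\P_x(\overline M_n(f)>\delta)=0$ for $n\ge\ell$.
\end{prop}

In the rest of this section, \emph{$f$ is nondegenerate and $\delta\in(\<\mu,f\>,\delta_{\max})$}. Let $\lambda>0$ solve $\Lambda'(\lambda)=\delta$, and put $J(\delta)=\lambda\delta-\Lambda(\lambda)>0$. Define the tilted law $\P_x^k$ on $\FF_k$ by
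\begin{equation}\label{tilt}
\frac{d\P_x^k}{d\P_x}=\frac{e^{\lambda M_k(f)-\Lambda(\lambda)Z_k}}{u_k(x)},\qquad u_k(x)=\E_x\,e^{\lambda M_k(f)-\Lambda(\lambda)Z_k},
\end{equation}
and set
\[
D_k=M_k(f)-\delta Z_k,\qquad z_k=\sup_x\E_x^kZ_k,\qquad \sigma_k^2=\sup_x\E_x^kD_k^2 .
\]
The number of generations that the tilted population needs to reach size $N$, capped at $n$, is
\[
k(n,N)=n\wedge\min\{k\ge0:\ z_k\ge N\}.
\]

We measure the population in either of two ways, each with its own rate $I=I(\delta)>0$:
\begin{itemize}
\item $R_n=Z_n$, and $I=J(\delta)$;
\item $R_n=m^nW$, and $I$ solves $\E e^{IW}=e^{J(\delta)}$.
\end{itemize}
Recall that $W$ has all exponential moments under (H1). In both cases let
\[
E_n=\{\overline M_n(f)>\delta,\ R_n\ge N\}.
\]
The positive constants $c,C$, and those implied by $\asymp$, may depend on the model, $f$, $\delta$, and the parameters $A$ and $a$. They never depend on $n$, $N$ or $x$. Hence the results hold for any initial distribution.

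\begin{thm}\label{thm:sharp}
Assume \textup{(H1)} and \textup{(H2)}.
\begin{enumerate}
\item[(i)] For every $A>0$ there is $N_0$ such that, for $N_0\le N\le Az_n$ and $k=k(n,N)$,
\[
\P_x(E_n)\asymp\frac{\gamma^{\,n-k}}{N\sigma_k}\,e^{-NI}.
\]
\item[(ii)] Suppose that $\psi$ is a polynomial of degree $d$. There are $\vep_0>0$ and $N_0$ such that, for $N_0\vee z_n<N\le\vep_0d^n$,
\[
\frac{c\,e^{-Cd^r}}{z_n\sigma_n}\,e^{-NI}\le\P_x(E_n)\le\frac{C\,e^{-cd^r}}{z_n\sigma_n}\,e^{-NI},
\]
where $r=\min\{j\ge0: d^jz_{n-j}\ge N\}$.
\end{enumerate}
\end{thm}

The factor $\gamma^{n-k}$ is the price of a bottleneck lasting $n-k$ generations.

\begin{thm}\label{thm:mrca}
In the setting of Theorem~\ref{thm:sharp}\textup{(i)}, for all integers $j\ge0$,
\[
\P_x\big(|\tau_n-(n-k)|>j\,\big|\,E_n\big)\le C\gamma^j .
\]
\end{thm}

The fluctuations of $M_n(f)-\<\mu,f\>Z_n$ can be much larger than $\sqrt{Z_n}$ when $m\alpha^2>1$ \cite{KS}. The next theorem shows that, at almost every level $\delta$, no such effect survives the tilt, whatever the value of $\alpha$.

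\begin{thm}\label{thm:ae}
Assume \textup{(H1)} and \textup{(H2)}. For Lebesgue-almost every $\delta\in(\<\mu,f\>,\delta_{\max})$ we have $\sigma_k^2\asymp z_k$. For these $\delta$, the denominator $N\sigma_k$ in Theorem~\ref{thm:sharp}\textup{(i)} can be replaced by $N^{3/2}$.
\end{thm}

To apply these results to \eqref{target}, we must compare $z_n$ with $m^n$. With independent sisters, the tilted tree never grows more slowly than the original one. Put
\[
b_n=n-k(n,m^n).
\]
From now on $I$ is the rate attached to $R_n=m^nW$ whenever we condition on $W\ge a$.

\begin{thm}\label{thm:growth}
Assume \textup{(H1)--(H3)}. Then $z_n\ge cm^n$. For every $a>0$, all large $n$ and all $j\ge0$,
\begin{gather}
\P_x\big(\overline M_n(f)>\delta\,\big|\,W\ge a\big)\asymp\frac{\gamma^{\,b_n}}{m^n\sigma_{n-b_n}}\,e^{-aIm^n},\label{W1}\\
\P_x\big(|\tau_n-b_n|>j\,\big|\,\overline M_n(f)>\delta,\ W\ge a\big)\le C\gamma^j.\label{W2}
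\end{gather}
In particular \eqref{headline} holds for almost every $\delta\in(\<\mu,f\>,\delta_{\max})$.
\end{thm}

\begin{thm}\label{thm:transition}
Assume \textup{(H1)} and \textup{(H2)}.
\begin{enumerate}
\item[(i)] Let $m\alpha<1$. For all $\delta$ close enough to $\<\mu,f\>$, the sequence $b_n$ is bounded, and \eqref{headline} and \eqref{W2} hold for large $n$.
\item[(ii)] Let $m\alpha>1$, assume \textup{(H3)}, and let $Q$ be reversible with respect to $\mu$. The condition
\begin{equation}\label{generic}
\sup_k m^k\big\|Q^kf-\<\mu,f\>\big\|_{L^2(\mu)}=\infty
\end{equation}
holds for all $f$ outside a proper linear subspace of $\mathcal B_b(S)$. Under \eqref{generic}, for all $\delta$ close enough to $\<\mu,f\>$,
\[
\liminf_{n\to\infty}b_n/n>0 .
\]
\end{enumerate}
\end{thm}

\begin{remark}
Hypothesis (H3) cannot be removed from Theorem~\ref{thm:growth}. Take $S=\{-1,1\}$, $f(x)=x$ and $\pi_1=\pi_2=1/2$, and let twins always share the same state. From state $1$, an only daughter is in state $1$ with probability $29/30$, and twins with probability $12/25$. From state $-1$, these probabilities are $1/6$ and $0$. Then (H2) holds by Remark~\ref{rem:hyp}.

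One checks that $\E_x2^{M_1(f)}=2^x$. Tilting by $2^{M_k(f)}$ therefore gives a homogeneous two-type process, whose mean matrix is conjugate to
\[
\begin{pmatrix}433/300&83/300\\1/12&11/12\end{pmatrix}.
\]
Its Perron root $m'\approx1.484$ satisfies $1<m'<m=3/2$. Jensen's inequality then gives $\Lambda(\log2)=0$. At $\delta=\Lambda'(\log2)$ we thus have $z_n\asymp(m')^n$. By Theorem~\ref{thm:sharp}(ii), \eqref{target} has a stretched exponential correction, with $r=n\log(m/m')/\log(2/m')+O(1)$.
\end{remark}

\section{Application: a two-state trait with cell death}\label{appli}

Consider a binary GW tree with $1<m<2$, so that $\gamma=2-m$. Each cell is in state $1$ or $-1$, for instance fast or slow growth. Daughters independently keep the state of their mother with probability $(1+\alpha)/2$, where $0<\alpha<1$. Take $f(x)=x$. Then (H1)--(H3) hold, $\alpha$ is the ergodicity rate, $\<\mu,f\>=0$ and $\delta_{\max}=1$.

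\begin{prop}\label{prop:two}
For every $\delta\in(0,1)$ and $a>0$, the estimates \eqref{headline} and \eqref{W2} hold for large $n$, and:
\begin{itemize}
\item if $m\alpha<1$, then $b_n=O(1)$;
\item if $m\alpha=1$, then $b_n\sim\dfrac{2-m}{2m}\,\dfrac{\log n}{\log m}$;
\item if $m\alpha>1$, then $b_n=\Big(1-\dfrac{\log m}{\log m_*}\Big)n+O(1)$, where $m_*>m$ is the larger root of
\[
(X-1)(X-1/\alpha)=(m\alpha-1)(1/\alpha+m-2).
\]
\end{itemize}
\end{prop}

\begin{remark}
The number $m_*$ does not depend on $\delta$. When $m\alpha>1$, an arbitrarily small fixed excess of one state therefore forces a bottleneck of the same relative length as a large excess. For $m=1.5$ and $\alpha=0.8$ it occupies about $4.9\%$ of the generations. Here $m\alpha^2<1$, so this happens within the Gaussian regime of the central limit theorem.
\end{remark}

\section{Proofs of the main results}\label{proofs}

We assume (H1) and (H2), and write $M_k=M_k(f)$. We use the classical bound \cite[Section~I.11]{AN}
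\begin{equation}\label{schroder}
|\psi_j(s)-q|\le C_s\gamma^j,\qquad 0\le s<1 .
\end{equation}

\subsection{The tilted process and the proof of Proposition~\ref{prop:rate}}

In this subsection $\lambda$ is any real number. The constants in Lemmas~\ref{lem:u}--\ref{lem:ratio} are uniform for $\lambda$ in a bounded set. So are those in Lemma~\ref{lem:mom}(a)--(c) when $R_k=Z_k$.

\begin{lem}\label{lem:u}
The function $\Lambda$ is finite and Lipschitz, and $\Lambda(0)=0$. For all $k$,
\[
\inf u_k\le1\le\sup u_k,\qquad u_k\le C,\qquad u_k-q_k\ge c .
\]
\end{lem}

\begin{proof}
Let $u_k^\theta(x)=\E_xe^{\lambda M_k-\theta Z_k}$. By the branching property,
\[
\psi_j(\inf u_k^\theta)\le u_{k+j}^\theta\le\psi_j(\sup u_k^\theta).
\]
So the sequence is unbounded if $\inf u_k^\theta>1$ for some $k$, and bounded if $\sup u_k^\theta\le1$ for some $k$. Taking $k=0$ gives $|\Lambda(\lambda)|\le|\lambda|\|f\|$. Since $|M_k|\le\|f\|Z_k$, the function $\Lambda$ is Lipschitz.

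By the Markov property, (H2) gives $\P_y(\ZZ_k\in\cdot)\le L\P_x(\ZZ_{k+\ell}\in\cdot)$ for $k\ge\ell$. Hence $\sup u_k^\theta\le L\inf u_{k+\ell}^\theta$. The sequence is therefore bounded if and only if $u_k^\theta\le L$ for all $k\ge\ell$. This condition is closed in $\theta$, so it holds at $\theta=\Lambda(\lambda)$, and $\inf u_k\le1$. If $\sup u_k<1$, the same would hold for a slightly smaller $\theta$, contradicting \eqref{Lambda}.

Finally, the same comparison restricted to nonzero point measures gives
\[
u_{k+\ell}-q_{k+\ell}\ge(\sup u_k-q_k)/L\ge(1-q)/L,\qquad k\ge\ell.
\]
The finitely many remaining indices are covered by $|M_k|\le\|f\|Z_k$.
\end{proof}

For $j\le n$, the density of $\P_x^n$ on $\FF_j$ is $u_n(x)^{-1}\prod_{i\in\G_j^*}u_{n-j}(X_i)$. Given $\FF_j$, the subtrees rooted in $\G_j^*$ are independent under $\P_x^n$, with laws $\P_{X_i}^{n-j}$. By Lemma~\ref{lem:u}, for fixed $j$ each exponential moment of $Z_j$ under $\P_x^n$ is bounded in $n$ and $x$. Also $\P_x^n(Z_n>0)\ge c$, and
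\begin{equation}\label{harnack}
\P_y^n(\ZZ_j\in\cdot)\le C\,\P_x^{n+\ell}(\ZZ_{j+\ell}\in\cdot),\qquad \ell\le j\le n,\quad x,y\in S.
\end{equation}
We denote the tilted mean operators by $\cA_kg(x)=\E_x^kM_1(g)$.

\begin{lem}\label{lem:growth}
\textup{(a)} For $0<s<1$ and $j\le n$, we have $\E_x^n[s^{Z_j};Z_j>0]\le C_s\gamma^j$.

\textup{(b)} There are $\rho>1$, $K<\infty$ and an integer $d>K$ with $\pi_d>0$ such that, for $j\le n$,
\[
\E_x^nZ_j\asymp z_n/z_{n-j},\qquad c\rho^j\le z_n/z_{n-j}\le K^j .
\]
If $\psi$ is a polynomial, we can take $d$ to be its degree.
\end{lem}

\begin{proof}
(a) For $s\le s_1:=(2\sup_k\|u_k\|)^{-1}$, the left side is at most $C(\psi_j(1/2)-q_j)\le C\gamma^j$. For $s=s_1^\beta$ with $0<\beta<1$, H\"older's inequality gives the bound $C\gamma^{\beta j}$. Since $u_n(x)\P_x^n(Z_j=0)=q_j$, there is $j_0$ such that $u_n(x)\E_x^ns^{Z_{j_0}}\le(1+q)/2$ for all $n\ge j_0$ and all $x$. For $j\ge j_0$, conditioning on $\FF_{j-j_0}$ yields
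\[
u_n(x)\,\E_x^n[s^{Z_j};Z_j>0]\le\psi_{j-j_0}\big(\tfrac{1+q}2\big)-q_{j-j_0}\le C\gamma^j .
\]

(b) Let $K=\sup_{n\ge1,x}\E_x^nZ_1$, so that $z_{k+1}\le Kz_k$. If $\psi$ has degree $d$, then $K<d$ because $\P_x^n(Z_1\le1)\ge c$. Otherwise take any $d>K$ with $\pi_d>0$.

By \eqref{harnack}, $\E_x^kZ_k\ge cz_{k-\ell}\ge cz_k$ for $k\ge2\ell$. Thus $\E_x^kZ_k\asymp z_k$ for all $k$, and conditioning on $\FF_j$ gives $z_n\asymp z_{n-j}\E_x^nZ_j$. By (a) and $\P_x^n(Z_j>0)\ge c$, there is a multiple $j_1$ of $\ell$ such that
\begin{equation}\label{double}
\E_x^nZ_{j_1}\ge2\qquad\text{for all }n\ge j_1,\ x\in S.
\end{equation}
Iterating this inequality gives the lower bound.
\end{proof}

\begin{lem}\label{lem:ratio}
The function $\Lambda$ is convex and $C^1$, and $a_k(x):=\E_x^kM_k/\E_x^kZ_k$ converges to $\Lambda'(\lambda)$. With $\delta=\Lambda'(\lambda)$, each function $e_k(x):=\E_x^kD_k$ takes a value $\ge0$ and a value $\le0$.
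\end{lem}

\begin{proof}
Put $\bar z_k(x)=\E_x^kZ_k$, and consider the Markov kernels
\[
\Pi_{k,j}g(x)=\E_x^{k+j}M_j(g\bar z_k)/\bar z_{k+j}(x).
\]
Then $a_{k+j}=\Pi_{k,j}a_k$. By \eqref{harnack} and Lemma~\ref{lem:growth},
\begin{equation}\label{doeblin}
\Pi_{k,2\ell}(x,\cdot)\ge c\,\Pi_{k,\ell}(y,\cdot)\qquad\text{for all }x,y .
\end{equation}
So the intervals $[\inf a_k,\sup a_k]$ are nested and shrink geometrically to a point $\delta(\lambda)$. The convergence is locally uniform in $\lambda$, hence $\delta(\cdot)$ is continuous. If $a_k>\delta(\lambda)$ everywhere, \eqref{doeblin} would give $\inf a_{k+2\ell}>\delta(\lambda)$, which is impossible. The opposite strict inequality is excluded in the same way.

For any $\lambda'$, Lemma~\ref{lem:u} gives
\begin{equation}\label{compare}
\E_x^k\exp\big((\lambda'-\lambda)M_k-(\Lambda(\lambda')-\Lambda(\lambda))Z_k\big)\le C .
\end{equation}
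Apply Jensen's inequality and divide by $\E_x^kZ_k$, which tends to infinity. We get $\Lambda(\lambda')\ge\Lambda(\lambda)+(\lambda'-\lambda)\delta(\lambda)$. Thus $\Lambda$ is convex with a continuous subgradient, and $\Lambda'=\delta(\cdot)$.
\end{proof}

In particular there is a probability $\nu_k$, carried by at most two points, such that $D_k$ is centered under $\P_{\nu_k}^k=\int\nu_k(dx)\P_x^k$.

In the next lemma $\delta=\Lambda'(\lambda)$ and $R_k=\sum_{i\in\G_k^*}\omega_i$. Under $\P_x^k$ the marks $\omega_i\ge0$ are i.i.d.\ and independent of $\FF_k$. Their law is fixed, with positive mean and all exponential moments. For $\zeta\in\mathbb C$ and $t\in\R$ put
\[
|(\zeta,t)|_k=|\zeta|z_k+|t|\sigma_k .
\]

\begin{lem}\label{lem:mom}
Let $f$ be nondegenerate. There is $k_0$ such that, for $k_0\le k\le n$ and all $x$:
\begin{enumerate}
\item[(a)] $\E_x^k\exp(cR_k/z_k)\le C$;
\item[(b)] $\Var_x^k(\xi R_k+tD_k)\ge c|(\xi,t)|_k^2$ for all real $\xi,t$;
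\item[(c)] $c\,z_n/z_k\le\sigma_n^2/\sigma_k^2\le C^{n-k}$;
\item[(d)] $\E_x^kD_k^4\le C\sigma_k^4$.
\end{enumerate}
\end{lem}

\begin{proof}
Nondegeneracy gives $\sigma_k>0$. Conditioning on $\FF_1$ and using the Cauchy--Schwarz inequality gives $\sigma_{k+1}^2\le C\sigma_k^2$.

(a) It suffices to treat $Z_k$. Let $g_j(x)=\log\E_x^je^{tZ_j}$ with $t>0$. If $\|g_j\|\le1$, then
\[
g_{j+1}(x)=\log\E_x^{j+1}e^{M_1(g_j)}\le\cA_{j+1}g_j(x)+C\|g_j\|^2 .
\]
As long as this applies, $\|g_j\|\le tz_j+C\sum_{l<j}(z_j/z_l)\|g_l\|^2$. Moreover $\sum_{l\le k}z_l\le Cz_k$. For $t=c/z_k$ with $c$ small, induction gives $\|g_j\|\le2tz_j\le1$ for all $j\le k$.

(b) Put $Y_k=\xi R_k+tD_k$, $k_0=j_1+2\ell$ and $h=k-j_1-\ell\ge\ell$. Let $b$ and $v^2$ be the mean and variance of $Y_k$ under $\P_x^k$. Iterating \eqref{harnack}, we get for all $y$
\[
\E_y^h(Y_h-b)^2\le Cv^2,\qquad \E_y^{h+j_1}(Y_{h+j_1}-b)^2\le Cv^2 .
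\]
Conditioning on $\FF_{j_1}$ then gives $b+O(v)=(b+O(v))\E_y^{h+j_1}Z_{j_1}$. By \eqref{double}, $|b|\le Cv$. Hence $\E_y^hY_h^2\le Cv^2$ for all $y$. Taking the mean of $Y_h$ under $\P_{\nu_h}^h$ gives $|\xi|z_h\le Cv$. The bound (a), whose proof holds at every index, then gives $|t|\sigma_h\le Cv$. Finally $|(\xi,t)|_k\le C|(\xi,t)|_h$.

(c) By (b), the conditional variance of $D_n$ given $\FF_{n-k}$ is at least $cZ_{n-k}\sigma_k^2$. Take expectations.

(d) Let $\chi_k=\sup_x\E_x^kD_k^4$. Given $\FF_j$, the variable $D_{k+j}$ is a sum of $Z_j$ independent terms. Its mean is at most $Z_j\sigma_k$ in modulus, and its fourth central moment is at most $16Z_j\chi_k+3Z_j^2\sigma_k^4$. So $\chi_{k+j}\le C(z_{k+j}/z_k)\chi_k+C_j\sigma_k^4$. By (c),
\[
\chi_{k+j}/\sigma_{k+j}^4\le C\rho^{-j}\chi_k/\sigma_k^4+C_j .
\]
It remains to choose $j$ with $C\rho^{-j}\le1/2$.
\end{proof}

Summing the variances of the increments of the martingale $\E_x^n[D_n\mid\FF_j]=M_j(e_{n-j})$, we also obtain
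\begin{equation}\label{varsum}
\frac{\sigma_n^2}{z_n}\le C\sum_{k\le n}\frac{\|e_k\|^2}{z_k}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
At $\lambda=0$, \eqref{doeblin} is Doeblin's condition $Q^{2\ell}(x,\cdot)\ge cQ^\ell(y,\cdot)$. This gives $\mu$ and $\alpha<1$. Integrating in $y$, or in $x$, against $\mu$ also gives
\begin{equation}\label{mu}
Q^{2\ell}(x,\cdot)\ge c\mu,\qquad Q^\ell(y,\cdot)\le C\mu .
\end{equation}
At $\lambda=0$ we have $a_k=Q^kf$, so $\Lambda'(0)=\<\mu,f\>$.

If $\Lambda$ is affine near some $\lambda$, then \eqref{compare} bounds $\E_x^ke^{\pm tD_k}$ for some $t>0$. So $\sigma_k$ is bounded, and $f$ is degenerate by Lemma~\ref{lem:mom}(c).

A degenerate $f$ satisfies $M_n=\delta Z_n$ for all large $n$. With positive probability $\G_n^*$ is a single set of sisters. Under (H3) their states are conditionally i.i.d., with marginal law $Q^n(x,\cdot)\ge c\mu$. This forces $f=\delta$, $\mu$-a.s.

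Finally, let $\delta>\delta_{\max}$ and $n\ge\ell$. Then $\P_x(\overline M_n(f)>\delta)\le Le^{-(\lambda\delta-\Lambda(\lambda))}$, which tends to $0$ as $\lambda\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

In both cases $R_n=\sum_{i\in\G_n^*}\omega_i$, where $\omega_i=1$ or $\omega_i$ is the martingale limit of the subtree of $i$. Under $\P_x$ these marks are i.i.d.\ and independent of $\FF_n$, and $\E e^{I\omega_i}=e^{J(\delta)}$. We extend $\P_x^n$ to the marks by the density $e^{\lambda D_n+IR_n}/u_n(x)$. This agrees with \eqref{tilt} on $\FF_n$, and Lemma~\ref{lem:mom} applies.

For $\Gamma\in\FF_n$ contained in $\{Z_n>0\}$,
\begin{equation}\label{change}
\P_x(E_n\cap\Gamma)=u_n(x)e^{-NI}\,\II_n^\Gamma,\qquad
\II_n^\Gamma=\E_x^n\big[e^{-\lambda D_n-I(R_n-N)};E_n\cap\Gamma\big].
\end{equation}
Put $\Phi_n^\Gamma(\zeta,t)=\E_x^n[e^{\zeta R_n+\ii tD_n};\Gamma]$, an entire function of $\zeta$. We omit $\Gamma$ when $\Gamma=\{Z_n>0\}$. Note that $z_k\asymp N$ in case (i).

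\medskip
\noindent\textbf{Step 1. Decay of the Fourier transform.}
Let $n\ge k_0$, $\operatorname{Re}\zeta\le0$ and $|(\zeta,t)|_{k_0}\le\vep$. The \emph{level} of $(\zeta,t)$ is the largest $l\in[k_0,n]$ such that $|(\zeta,t)|_l\le\vep$. We claim that, for each small enough $\vep$, there is $\eta>0$ such that
\begin{equation}\label{fourier}
|\Phi_{n'}(\zeta',t)|\le C\gamma^{\,n'-l}\qquad\text{for }l\le n'\le n,\quad|\zeta'-\zeta|\le\eta/z_l,\quad x\in S .
\end{equation}

For $l=n$ this follows from Lemma~\ref{lem:mom}(a). Otherwise $c\vep\le|(\zeta,t)|_l\le\vep$. Write $\zeta=-b+\ii\xi$. Taylor's formula and Lemma~\ref{lem:mom} give, for small $\vep$,
\[
\log\big|\E_x^le^{\zeta R_l+\ii tD_l}\big|
=-b\,\E_x^lR_l+\tfrac12b^2\Var_x^lR_l-\tfrac12\Var_x^l(\xi R_l+tD_l)+O(\vep^3)\le-c\vep^2 .
\]
For small $\eta$, the $\zeta$-derivative of this expectation is $O(z_l)$ on the disc in \eqref{fourier}. So the expectation has modulus at most some $s<1$ on that disc, uniformly in $x$. Condition on $\FF_{n'-l}$ and use Lemma~\ref{lem:growth}(a):
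\[
\big|\E_x^{n'}[e^{\zeta'R_{n'}+\ii tD_{n'}};Z_{n'-l}>0]\big|\le C\gamma^{\,n'-l}.
\]
The event $\{Z_{n'-l}>0,\ Z_{n'}=0\}$ has tilted probability $(q_{n'}-q_{n'-l})/u_{n'}(x)\le C\gamma^{n'-l}$. This proves \eqref{fourier}.

We fix such an $\vep$, so small that also $z_l>\vep z_j$ for all $l\ge j$. Set
\[
\DD=\{(\xi,t)\in\R^2:\ |(\xi,t)|_{k_0}\le\vep/2\}.
\]

\medskip
\noindent\textbf{Step 2. Upper bound in (i).}
By Lemmas~\ref{lem:growth}(b) and~\ref{lem:mom}(c), we can fix an integer $p\ge1$ such that
\begin{equation}\label{pchoice}
z_l^{p-1}/\sigma_l\le C\,z_j^{p-1}/\sigma_j,\qquad k_0\le l\le j .
\end{equation}
We use Esseen's concentration inequality \cite{Esseen}: a finite positive measure $\nu$ on $\R^2$ gives mass at most $C_\DD\int_\DD|\hat\nu|$ to each unit square. Apply it to the law of $(R_n,D_n)$ under $\P_x^n$, weighted by $R_n^pe^{-R_n/N}\mathbf 1_\Gamma$. Then sum over the unit squares which tile $[N,\infty)\times[0,\infty)$. For $N\ge2/I$ we obtain
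\begin{equation}\label{esseen}
\II_n^\Gamma\le CN^{-p}\int_\DD\big|\partial_\zeta^p\Phi_n^\Gamma(-1/N+\ii\xi,t)\big|\,d\xi\,dt .
\end{equation}

If also $N\ge2z_{k_0}/\vep$, each point $(-1/N+\ii\xi,t)$ in this integral has a level $l$. It satisfies $z_l\le\vep N$, and hence $l\le k=k(n,N)$. The points of level $l$ cover an area at most $C/(z_l\sigma_l)$. At these points, \eqref{fourier} and Cauchy's estimate give $|\partial_\zeta^p\Phi_n|\le Cz_l^p\gamma^{n-l}$. Therefore, for all $n\ge k_0$ and all large $N$,
\begin{equation}\label{upper}
\II_n\le\frac C{N^p}\sum_{l=k_0}^k\gamma^{\,n-l}\frac{z_l^{p-1}}{\sigma_l}\le C\gamma^{\,n-k}\frac{z_k^{p-1}}{N^p\sigma_k}.
\end{equation}
This proves the upper bound in (i).

\medskip
\noindent\textbf{Step 3. A local lower bound for sums of subtrees.}
Let $\LL_h$ be the law of $(R_h,D_h)$ under $\P_{\nu_h}^h(\cdot\mid Z_h>0)$. Its mean is $(\bar r_h,0)$, with $\bar r_h\asymp z_h$. We claim that there are $B,h_0,\kappa_0$ such that
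\begin{equation}\label{llt}
\LL_h^{*\kappa}\big([N,N+2B]\times[1,1+2B]\big)\ge\frac c{\kappa z_h\sigma_h}
\end{equation}
whenever $h\ge h_0$, $\kappa\ge\kappa_0$ and $|\kappa\bar r_h-N|\le d\,\bar r_h$.

Let $\varphi$ be the characteristic function of $V=(R_h/z_h,D_h/\sigma_h)$ under $\LL_h$. By Lemma~\ref{lem:mom}, $\E|V|^3\le C$. Put $\DD_h=\{(\xi z_h,t\sigma_h):(\xi,t)\in\DD\}$. Apply \eqref{fourier} with $n=n'=h$. A point $v\in\DD_h$ coming from level $l$ has $|v|\le C^{h-l}\vep$. Hence there are $\beta,T>0$, independent of $h$, such that
\[
|\varphi(v)|\le\tfrac12(T/|v|)^\beta\qquad\text{on }\DD_h .
\]
For large $h$, the set $\DD_h$ contains the disc of radius $2T$. Iterating the elementary inequality $1-|\varphi(2v)|^2\le4(1-|\varphi(v)|^2)$ then gives $|\varphi(v)|\le e^{-c|v|^2}$ for $|v|\le T$. In particular the covariance matrix $\Sigma_h$ of $V$ has its eigenvalues in $[c,C]$.

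Take a nonzero real Schwartz function $g_0$ on $\R^2$ with spectrum in $\frac12\DD$, and put $g(y)=c(B^2-|y|^2)g_0(y)^2$. For $B$ large and $c$ small, we have $\int g>0$ and $g\le\mathbf 1_{[-B,B]^2}$, and $\hat g$ is supported in $\DD$. Let $U$ have law $\LL_h^{*\kappa}$, and set $y=(N+B,1+B)$. Then $y':=(y_1/z_h,y_2/\sigma_h)=\kappa\E V+O(1)$. By Fourier inversion,
\[
\kappa z_h\sigma_h\,\E g(U-y)=\frac1{4\pi^2}\int\hat g\Big(\frac{v_1}{z_h\sqrt\kappa},\frac{v_2}{\sigma_h\sqrt\kappa}\Big)\,\varphi\Big(\frac v{\sqrt\kappa}\Big)^{\kappa}e^{-\ii v\cdot y'/\sqrt\kappa}\,dv .
\]
As $\kappa\to\infty$, the integrand is $(\int g)e^{-v\cdot\Sigma_hv/2}+o(1)$ on compact sets, uniformly in $h$ and $N$. It is bounded by $Ce^{-c|v|^2}$ for $|v|\le T\sqrt\kappa$. The remaining region contributes $O(\kappa2^{-\kappa})$. This proves \eqref{llt}.

\medskip
\noindent\textbf{Step 4. The lower bounds.}
Let $h\ge h_0\vee\ell$ and $j=n-h-\ell\ge0$. Call an individual \emph{ancestral} if it has descendants in $\G_n^*$, and let $Z_{j,n}$ be the number of ancestral individuals in $\G_j^*$. By \eqref{schroder} and $\psi'(q_1)>0$, for $l<n$,
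\[
\P_x(Z_{l,n}=1)=(1-q_{n-l})\prod_{l'=n-l}^{n-1}\psi'(q_{l'})\ge c\gamma^{\,l}.
\]
An ancestral individual of a generation before $n-1$ has exactly one ancestral daughter with conditional probability at least $c$. The same is true for exactly $d$ ancestral daughters. Using only these two offspring numbers, one individual can produce in $j'$ generations any number $\kappa\equiv1\pmod{d-1}$ with $1\le\kappa\le d^{j'}$. This involves at most $d^{j'}$ reproductions. So for such $\kappa$ and $j'\le j$,
\[
\P_x(Z_{j,n}=\kappa)\ge c\gamma^{\,j-j'}e^{-Cd^{j'}} .
\]

Now condition on $\FF_j$ and on the set of ancestral individuals of $\G_j^*$, assumed to have size $\kappa$. The density \eqref{tilt} has conditional mean
\[
\frac1{u_n(x)}\prod_{i\text{ ancestral}}\frac{u_{h+\ell}(X_i)-q_{h+\ell}}{1-q_{h+\ell}}\ge c^\kappa .
\]
Under $\P_x^n$, the $\kappa$ subtrees make conditionally independent contributions to $(R_n,D_n)$. By \eqref{harnack}, the law of each contribution is at least $c\LL_h$.

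Choose $\kappa\equiv1\pmod{d-1}$ with $|\kappa-N/\bar r_h|\le d$. If $\kappa_0\le\kappa\le d^{j'}$, then \eqref{llt} gives
\begin{equation}\label{lower}
\II_n\ge\frac{c\,\gamma^{\,j-j'}e^{-Cd^{j'}}}{z_h\sigma_h}.
\end{equation}

In case (i), take $h=k-\ell-j'$, so that $j-j'=n-k$. Then $c\rho^{j'}\le N/\bar r_h\le CK^{j'}$. Since $K<d$, a large constant $j'$ ensures $\kappa_0\le\kappa\le d^{j'}$. A large $N_0$ then ensures that $h$ is large enough. So \eqref{lower} is the required bound.

In case (ii), minimality of $r$ gives $N\asymp d^rz_{n-r}$. In particular $n-r$ is large when $\vep_0$ is small. Take $j=j'=r+j''$. Then $c\rho^{j''}d^r\le N/\bar r_h\le CK^{j''}d^r$, so a large constant $j''$ is suitable. Since $z_h\sigma_h\le Cz_n\sigma_n$, \eqref{lower} again gives the required bound.

\medskip
\noindent\textbf{Step 5. Upper bound in (ii).}
Choose $\eta'>0$ so small that $\eta'/z_h\le\eta/(2z_l)$ for all $l\le h$, and that $\E_y^he^{\eta'R_h/z_h}\le C$. Repeat Step~2 at height $h$ with the weight $R_h^pe^{\eta'R_h/z_h}$, using \eqref{fourier} with $\zeta=\ii\xi$. For every unit square $\Delta$, this gives
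\begin{equation}\label{weighted}
\E_y^h\big[e^{\eta'R_h/z_h};\ R_h\ge z_h,\ (R_h,D_h)\in\Delta\big]\le\frac C{z_h\sigma_h}.
\end{equation}

Let $r_0$ be a large constant. If $r\le r_0$, then $N\asymp z_n$ and the bound follows from (i). Otherwise put $j=r-r_0$ and $h=n-j$. Then $N/z_h\ge c(d/K)^{r_0}d^j$. On $\{R_n\ge N\}$, one of the at most $d^j$ subtrees rooted in $\G_j^*$ contributes at least $z_h$ to $R_n$. Apply \eqref{weighted} to this subtree, given the others, and the exponential moment bound to the others. For $r_0$ large we get
\[
\P_x^n\big(R_n\ge N,\ (R_n,D_n)\in\Delta\big)\le\frac{d^jC^{d^j}e^{-\eta'N/z_h}}{z_h\sigma_h}\le\frac{e^{-d^j}}{z_h\sigma_h}\le\frac{Ce^{-cd^r}}{z_n\sigma_n},
\]
where the last step uses $z_n\sigma_n\le C^jz_h\sigma_h$. Summing over unit squares in \eqref{change} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:mrca}}

\noindent\textbf{Step 1. The ancestor is not late.}
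We may assume $j\le k$, since $\tau_n\le n$. Put $h=(k-j)\vee k_0$. The event $\{\tau_n\ge n-h\}$ says that exactly one individual of $\G_{n-h}^*$ is ancestral. Therefore
\[
\P_x(E_n,\ \tau_n\ge n-h)\le\psi_{n-h}'(q_h)\sup_y\P_y(E_h)\le\gamma^{\,n-h}\sup_y\P_y(E_h).
\]
Since $k(h,N)=h$, \eqref{upper} and \eqref{pchoice} give $\P_y(E_h)\le Ce^{-NI}/(N\sigma_k)$. Dividing by the lower bound of Theorem~\ref{thm:sharp}(i) leaves $C\gamma^{k-h}\le C\gamma^j$.

\medskip
\noindent\textbf{Step 2. The ancestor is not early.}
We may assume that $j$ is large and that $h:=n-k-j\ge1$. Let $\Gamma=\{Z_n>0,\ \tau_n<h\}=\{Z_{h,n}\ge2\}$. Decomposing according to the set $H$ of ancestral individuals of $\G_h^*$,
\[
u_n(x)\Phi_n^\Gamma=\E_x\sum_{H\subset\G_h^*,\ |H|\ge2}q_{n-h}^{\,Z_h-|H|}\prod_{i\in H}(u_{n-h}\Phi_{n-h})(X_i),
\]
where $\Phi_{n-h}$ is viewed as a function of the initial state.

Consider the disc in \eqref{fourier} around a point of level $l\le k$. There, each factor in the product has modulus at most $\beta=C\gamma^{k+j-l}$. For large $j$, we have $\beta\le\beta_0:=(1-q)/2$. By \eqref{schroder},
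\[
|\Phi_n^\Gamma|\le C(\beta/\beta_0)^2\big(\psi_h(q+\beta_0)-q\big)\le C\beta^2\gamma^h\le C\gamma^j\gamma^{\,n-l}.
\]
Inserting this in \eqref{esseen} gives \eqref{upper} for $\II_n^\Gamma$, with an extra factor $\gamma^j$.\qed

\subsection{Proof of Theorem~\ref{thm:ae}}

Let $\lambda$ range over a compact interval of $(0,\infty)$; the constants below are uniform on it. Since $\Lambda$ is convex, $\Lambda''$ exists almost everywhere and is integrable. At a point where it exists, put $b=1+\Lambda''(\lambda)$. For small $|t|$ we have $\Lambda(\lambda+t)\le\Lambda(\lambda)+\delta t+bt^2$, so \eqref{compare} gives
\[
\E_x^ne^{tD_n-bt^2Z_n}\le C .
\]
For large $n$ take $t=\pm(c/(bz_n))^{1/2}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:mom}(a) give $\E_x^ne^{tD_n/2}\le C$. Hence $\sigma_n^2\le Cbz_n$ for large $n$. By Lemma~\ref{lem:mom}(c),
\begin{equation}\label{dominate}
\sup_{k\ge k_0}\sigma_k^2/z_k\le C\big(1+\Lambda''(\lambda)\big).
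\end{equation}
The same lemma bounds $\sigma_k^2/z_k$ from below. Thus $\sigma_k^2\asymp z_k$ for almost every $\lambda$.

It remains to show that $\Lambda'$ maps null sets to null sets. The ratio $a_k(x)$ of Lemma~\ref{lem:ratio} is a $C^1$ function of $\lambda$, and
\[
\frac{\partial a_k(x)}{\partial\lambda}=\frac1{\E_x^kZ_k}\Big(\Var_x^kD_k-\frac{\E_x^kD_k}{\E_x^kZ_k}\Cov_x^k(Z_k,D_k)\Big)=O(\sigma_k^2/z_k).
\]
Integrate, use \eqref{dominate}, and let $k\to\infty$:
\[
0\le\Lambda'(\lambda_2)-\Lambda'(\lambda_1)\le C\int_{\lambda_1}^{\lambda_2}(1+\Lambda''),\qquad\lambda_1<\lambda_2 .
\]
So $\Lambda'$ is locally absolutely continuous, which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:growth}}

Put $w_k=Qu_k$. Under (H3),
\begin{equation}\label{indep}
u_{k+1}=\psi(w_k),\qquad \cA_{k+1}g=\frac{\psi'(w_k)}{u_{k+1}}\,Q(u_kg).
\end{equation}

\noindent\textbf{Step 1. An inequality for generating functions.}
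Let
\[
t_*=1-\frac{m(m-1)}{\psi''(1)},\qquad F(w)=(w-t_*)\psi'(w)-m\big(\psi(w)-t_*\big).
\]
We claim that $F(w)\ge c(w-1)^2$ on each compact subset of $[0,\infty)$.

The law with generating function $(\psi(q+(1-q)s)-q)/(1-q)$ has mean $m>1$ and gives mass $\gamma>0$ to $1$. Its variance $(1-q)\psi''(1)+m-m^2$ is therefore positive. Hence $q<t_*<1$, and so $\psi(t_*)<t_*$. For $0\le w\le t_*$, convexity gives
\[
(t_*-w)\psi'(w)\le\psi(t_*)-\psi(w)<m\big(t_*-\psi(w)\big),
\]
that is, $F(w)>0$.

For $y>0$ write $\psi(t_*+y)=\sum_jc_jy^j$, where $c_j\ge0$ and $c_1>0$. Then
\[
y^{1-m}F'(t_*+y)=\sum_{j\ge1}j(j-m)c_jy^{j-m}.
\]
The derivative of the right side is $\sum_{j\ge1}j(j-m)^2c_jy^{j-m-1}>0$. The choice of $t_*$ gives $F(1)=F'(1)=0$. So $F$ decreases strictly on $(t_*,1)$ and increases strictly on $(1,\infty)$, and $F''(1)>0$. The claim follows.

\medskip
\noindent\textbf{Step 2. Growth of the tilted tree.}
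Let $g_k=1-t_*/u_k$ and $F_k=F(w_k)/u_{k+1}\ge0$. By \eqref{indep}, $\cA_{k+1}g_k=mg_{k+1}+F_k$. Iterating,
\[
\cA_n\cdots\cA_{k+1}g_k=m^{n-k}g_n+\sum_{j=k}^{n-1}m^{j-k}\cA_n\cdots\cA_{j+2}F_j .
\]
Since $g_k\le1$, the left side is at most $Cz_n/z_k$. Since $\sup u_n\ge1>t_*$, we can evaluate the identity at a point where $g_n\ge c$.

By \eqref{indep}, $\cA_j\ge cQ$. So \eqref{mu} and Lemma~\ref{lem:growth} give $\cA_n\cdots\cA_{j+2}F_j\ge c(z_n/z_j)\<\mu,F(w_j)\>$ for $j<n-2\ell$. With $v_k=m^k/z_k$, Step~1 now yields
\begin{equation}\label{key}
v_n+\sum_{k\le j<n-2\ell}v_j\,\|w_j-1\|_{L^2(\mu)}^2\le Cv_k,\qquad k\le n .
\end{equation}

Taking $k=0$ gives $z_n\ge cm^n$. Theorems~\ref{thm:sharp}(i) and~\ref{thm:mrca} therefore apply with $R_n=m^nW$ and $N=am^n$. In particular the constant $\P(W\ge a)$ is positive. Since $z_k$ grows geometrically, $k(n,am^n)=n-b_n+O(1)$. This proves \eqref{W1} and \eqref{W2}. Finally $z_{n-b_n}\asymp m^n$, so Theorem~\ref{thm:ae} gives \eqref{headline}.\qed

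\subsection{Proof of Theorem~\ref{thm:transition}}

By strict convexity, $\delta$ close to $\<\mu,f\>$ means $\lambda$ close to $0$. For fixed $j$ and $\|u_k-1\|\le1$, the branching property gives
\begin{equation}\label{linear}
u_{k+j}-1=m^jQ^j(u_k-1)+O(\|u_k-1\|^2).
\end{equation}

\noindent\textbf{Step 1. The case $m\alpha<1$.}
Choose $j$ such that $m^j\osc Q^jg\le\frac14\osc g$ for all $g$. By Lemma~\ref{lem:u}, $\|u_k-1\|\le\osc u_k$. Also $\osc u_0=O(\lambda)$. For small $\lambda$, \eqref{linear} and induction give $\|u_k-1\|\le C\lambda2^{-k/j}$. Hence $\cA_k=mQ+O(\lambda2^{-k/j})$ in operator norm, and $z_k\asymp m^k$.

Next, $e_{k+1}=\cA_{k+1}e_k$, and $\|e_k\|\le\osc e_k$ by Lemma~\ref{lem:ratio}. So $\osc e_{k+j}\le(\frac14+C\lambda)\osc e_k$, and the sequence $\|e_k\|$ is bounded. By \eqref{varsum} and Lemma~\ref{lem:mom}(c), $\sigma_k^2\asymp m^k$. Part (i) now follows from Theorems~\ref{thm:sharp}(i) and~\ref{thm:mrca}.

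\medskip
\noindent\textbf{Step 2. The case $m\alpha>1$.}
Write $\|\cdot\|_2$ for the norm of $L^2(\mu)$, and $\tilde f=f-\<\mu,f\>$. By \eqref{mu}, $\|Q^{k+\ell}g\|\le C\|Q^kg\|_2$. So the self-adjoint operator $Q$ has norm at least $\alpha>1/m$ on the centered functions of $L^2(\mu)$. By the spectral theorem, \eqref{generic} fails exactly when the spectral projection of $\tilde f$ on $\{|t|>1/m\}$ vanishes. Bounded functions are dense in $L^2(\mu)$, so this defines a proper subspace.

Now assume \eqref{generic}. We show that $w_j$ stays away from $1$, using an energy of the kind introduced for symmetric neural networks in \cite{MW}. Let
\[
H(w)=\int_1^w\psi,\qquad G(u)=\sup_{w\ge0}\big(uw-H(w)\big),\qquad \EE(u)=1+\<\mu,H(Qu)-G(u)\> .
\]
We have $H(w)+G(u)\ge uw$, with equality when $u=\psi(w)$. By \eqref{indep} and reversibility,
\begin{align*}
\EE(u_k)&=1+\<\mu,\,u_{k+1}w_k-G(u_{k+1})-G(u_k)\>\\
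&=1+\<\mu,\,u_kw_{k+1}-G(u_k)-G(u_{k+1})\>\le\EE(u_{k+1}).
\end{align*}
Taylor's formula gives
\[
\EE(1+g)=\frac1{2m}\big(m^2\|Qg\|_2^2-\|g\|_2^2\big)+O(\|g\|^3).
\]
By \eqref{generic}, there is $k$ with $m\|Q^{k+1}\tilde f\|_2>\|Q^k\tilde f\|_2$. By \eqref{linear} and $\Lambda'(0)=\<\mu,f\>$, we have $u_k=1+\lambda m^kQ^k\tilde f+o(\lambda)$ uniformly on $S$. Thus $\EE(u_k)>0$ for all small $\lambda>0$. Fix such a $\lambda$.

Since $G(u)\ge u$ and $\<\mu,u_j\>=\<\mu,w_j\>$, for all $j\ge k$,
\[
0<\EE(u_k)\le\EE(u_j)\le\<\mu,H(w_j)-(w_j-1)\>\le C\|w_j-1\|_2^2 .
\]
Let $n\to\infty$ in \eqref{key}. The tails $T_l=\sum_{j\ge l}v_j$ satisfy $T_l\le Cv_l$ for $l\ge k$. Hence $T_{l+1}\le(1-1/C)T_l$, and $v_l$ decays geometrically. So $z_l\ge c(m')^l$ for some $m'>m$, and
\[
b_n\ge\Big(1-\frac{\log m}{\log m'}\Big)n-C .
\]
This proves (ii).\qed

\subsection{Proof of Proposition~\ref{prop:two}}

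\noindent\textbf{Step 1. Convergence of the recursion.}
Let $y_k=\psi'(w_k)>0$. As $\psi$ is quadratic, \eqref{indep} becomes $y_{k+1}=\frac12Q(y_k^2+m\gamma)$. Writing $y_k(x)=s_k+t_kx$, we get
\begin{equation}\label{rec}
s_{k+1}=\tfrac12(s_k^2+t_k^2+m\gamma),\qquad t_{k+1}=\alpha s_kt_k,\qquad t_0>0 .
\end{equation}
By Lemma~\ref{lem:u}, the sequence is bounded and $s_k-t_k\le m\le s_k+t_k$.

The increments $\Delta_k=y_{k+1}-y_k$ satisfy $\Delta_{k+1}=\frac12Q((y_k+y_{k+1})\Delta_k)$. If the two values of some $\Delta_k$ have the same sign in the weak sense, this persists. Otherwise they always have opposite signs, and the sign of $\Delta_k(1)-\Delta_k(-1)$ is preserved because $\alpha>0$. In both cases $y_k(1)$ and $y_k(-1)$ are eventually monotone. So $(s_k,t_k)$ converges to a fixed point $(s,t)$ of \eqref{rec}.

The only candidates are $(m,0)$ and, when $m\alpha>1$, the point
\[
s=1/\alpha,\qquad t=\sqrt{(m-1/\alpha)(1/\alpha-\gamma)} .
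\]
When $m\alpha>1$ the limit $(m,0)$ is impossible, since it would give $t_{k+1}/t_k\to m\alpha>1$.

\medskip
\noindent\textbf{Step 2. The variance.}
In the basis $(1,x)$, the operator $g\mapsto Q(y_kg)$ has matrix
\[
B_k=\begin{pmatrix}s_k&t_k\\\alpha t_k&\alpha s_k\end{pmatrix},
\]
which is also the Jacobian of \eqref{rec}. By \eqref{indep}, both $Q(u_k\bar z_k)$ and $Q(u_ke_k)$ solve $g_{k+1}=B_kg_k$. If $m\alpha\le1$, the limit of $B_k$ has eigenvalues $m$ and $m_2=m\alpha$. If $m\alpha>1$, its characteristic equation is the one in the statement. Evaluating it at $0$, $1$ and $m$ shows that its roots are $m_*>m$ and $m_2\in(0,1)$.

The left eigenvector for $m_2$ vanishes only on multiples of the positive Perron eigenfunction. Its modulus is therefore comparable to the norm on functions which take a value $\ge0$ and a value $\le0$. By Lemma~\ref{lem:ratio}, $Q(u_ke_k)=u_{k+1}e_{k+1}/y_k$ is such a function. It follows that $\limsup\|e_k\|^{1/k}\le m_2\le1$. By \eqref{varsum} and Lemma~\ref{lem:mom}(c), $\sigma_k^2\asymp z_k$. Theorem~\ref{thm:growth} then gives \eqref{headline} and \eqref{W2} for every $\delta$.

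\medskip
\noindent\textbf{Step 3. The length of the bottleneck.}
If $m\alpha\ne1$, the limiting fixed point is hyperbolic. By the stable manifold theorem, $y_k$ converges to it geometrically. Hence $z_k\asymp m^k$ if $m\alpha<1$, and $z_k\asymp m_*^k$ if $m\alpha>1$. This gives $b_n$ in both cases.

Let $m\alpha=1$, and put $x_k=s_k-m$, which tends to $0$. Then
\[
x_{k+1}=mx_k+\tfrac12(x_k^2+t_k^2),\qquad t_{k+1}=t_k(1+x_k/m),
\]
and so
\[
x_k=-\frac12\sum_{j\ge0}m^{-j-1}(x_{k+j}^2+t_{k+j}^2)<0 .
\]
Thus $t_k$ decreases and $t_{k+1}/t_k\to1$. The last formula first gives $\sup_{j\ge k}|x_j|=O(t_k^2)$, and then $x_k\sim-t_k^2/(2(m-1))$. Consequently $t_{k+1}^{-2}-t_k^{-2}\to1/(m(m-1))$, so that $t_k^2\sim m(m-1)/k$.

Write $Q(u_k\bar z_k)(x)=U_k(1+\beta_kx)$, where $U_k\asymp z_k$ and $0<\beta_k<1$. Then
\[
\frac{U_{k+1}}{U_k}=s_k+t_k\beta_k,\qquad \beta_{k+1}=\alpha\,\frac{t_k+s_k\beta_k}{s_k+t_k\beta_k}.
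\]
The second relation reads $\beta_{k+1}/t_{k+1}=(m^{-1}+o(1))(m^{-1}+\beta_k/t_k)$. Hence $\beta_k/t_k\to1/(m(m-1))$, and
\[
\frac{U_{k+1}}{U_k}=m+\frac{2-m+o(1)}{2k}.
\]
Therefore $z_k=m^kk^{(2-m)/(2m)+o(1)}$, which gives the stated equivalent of $b_n$.\qed

\end{document}
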